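# Risk Opposition and the Complexity of Equilibria in Risk-Sensitive Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how heterogeneous entropic risk preferences affect the complexity of approximate equilibria in general-sum Markov games, when every agent must receive the same additive accuracy. Existing sampling arguments give supports exponential in the largest risk parameter. We show that the relevant quantity is instead the *opposition* between risk-seeking and risk-averse agents.

Fix the number of agents, the horizon and the accuracy. If no two risk parameters have opposite signs, an approximate Nash equilibrium with polylogarithmic support exists and can be computed in quasi-polynomial time, however large and unequal the parameters are. More generally, we characterize exactly the risk profiles that admit polylogarithmic supports, for Nash, correlated and coarse correlated equilibria alike. In contrast, with three risk-averse agents and one risk-seeking agent, constant accuracy is PPAD-hard under PCP-for-PPAD.

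## 1 Introduction

Agents who share an environment seldom share an attitude to risk. An insurer trades with a speculator, and a cautious defender faces a reckless attacker. Fei and Xu (2024) model such interactions as general-sum Markov games in which agent $m$, with total reward $R_m$, maximizes

$$V_m=\frac1{\beta_m}\log \mathbb E\big[e^{\beta_mR_m}\big].$$

The agent is risk-seeking if $\beta_m>0$ and risk-averse if $\beta_m<0$. They observe that the usual guarantees are exponential in $|\beta_*|=\max_m|\beta_m|$, so that one agent dictates the guarantee for all. Their remedy divides each agent's equilibrium gap by that agent's own exponential factor. Their algorithm controls the resulting regret by calling an exact equilibrium oracle at every state.

This leaves open what heterogeneous risk does to the equilibrium problem itself. For risk-neutral agents with $n$ actions, an approximate Nash equilibrium needs only $O(\log n)$ actions per agent. It can therefore be found in quasi-polynomial time (Lipton et al., 2003). Under entropic risk with horizon $H$, the same argument needs $e^{O(|\beta_*|H)}\log n$ actions, and the running time is doubly exponential in $|\beta_*|$. The most risk-sensitive agent again appears to set the cost.

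We show that it does not. Extreme risk sensitivity is harmless unless a risk-seeking agent meets a risk-averse agent of comparable or greater sensitivity. Our contributions, for fixed number of agents, horizon and accuracy, are as follows.

- We define the *risk opposition* $\chi$ of a risk profile. It is zero whenever no two parameters have opposite signs. Every game has an approximate Nash equilibrium with support $(e^{\chi}\log n)^{O(1)}$. When $\chi=O(\log\log n)$, this gives a quasi-polynomial algorithm with no restriction on $\beta_*$.
- We prove a lower bound exponential in $\chi$, even for coarse correlated equilibria. Together the two bounds identify exactly the risk profiles that admit polylogarithmic supports.
- We show that opposition obstructs all algorithms, under PCP-for-PPAD. Constant accuracy is PPAD-hard for the profile $(-b,-b,-b,+b)$ with $b=\Theta(\log n)$. Changing the last sign makes the problem quasi-polynomial.

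## 2 Related Work

Finite-sample results for entropic risk were obtained by Fei et al. (2020, 2021) for one agent and by Fei and Xu (2024) for Markov games. Essakine and Vernade (2026) sharpen the exponential factor for best policy identification. That factor comes from estimating unknown transitions, and we do not remove it.

On the computational side, Mazumdar et al. (2024) obtain tractable risk-averse quantal response equilibria. Their agents are boundedly rational and are not averse to their own randomization, so the solution concept differs from ours. Baier et al. (2023) and Brice et al. (2025) study entropic risk in turn-based stochastic games.

Sparse equilibria by uniform sampling go back to Althöfer (1994) and Lipton et al. (2003); see Hémon et al. (2008) for more players. An entropic gap is a multiplicative error in exponential utility, so the closest work concerns *relative* approximation. For two players with nonnegative payoffs, a factor of two is easy (Feder et al., 2007). Constant relative error is PPAD-hard for well-supported equilibria (Daskalakis, 2013; Rubinstein, 2018). Babichenko et al. (2016) remove the well-supported requirement for payoffs of both signs, using hide-and-seek games and their PCP-for-PPAD conjecture. A constant entropic gap at $|\beta|=\Theta(\log n)$ permits a *polynomial* multiplicative error, which these reductions do not cover.

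We borrow two tools. Our power-law weights are motivated by the series representation of stable laws (LePage et al., 1981), which is related to freezing in the random energy model (Derrida, 1981). Our reduction uses expander walks as in Alon et al. (1995).

## 3 Preliminaries

### 3.1 Notation

Logarithms are natural and $[T]=\{1,\dots,T\}$. For a bounded random variable $X$, let

$$\mathcal E_\beta[X]=\beta^{-1}\log\mathbb E[e^{\beta X}],\qquad \mathcal E_0[X]=\mathbb E[X].$$

This functional is monotone, commutes with adding constants, and has the tower property.

### 3.2 Problem Setup

A Markov game has $M$ agents, horizon $H$, $S$ states and initial state $s_1$. Each agent has at most $n$ actions, where $n\ge16$, and there are $A$ joint actions. Transitions are $P_h(\cdot\mid s,a)$, rewards are $r_{h,m}(s,a)\in[0,1]$, and the risk profile is $\beta\in\mathbb R^M$.

In computational statements the inputs, including $\beta$, are rationals written in binary. Output probabilities are specified by rational logits.

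### 3.3 Policy and Value Functions

For a Markov policy $\pi$, let $V^\pi_{h,m}(s)$ be $\mathcal E_{\beta_m}$ of agent $m$'s total reward from state $s$ at step $h$. Let $V^{*,\pi_{-m}}_{h,m}$ be its best-response value, and define

$$\mathrm{Gap}_m(\pi)=\big(V^{*,\pi_{-m}}_{1,m}-V^\pi_{1,m}\big)(s_1).$$

A *one-step game* has $H=1$. There we write $v_m(x)=\mathcal E_{\beta_m}[r_m(a)]$ for $a\sim x$. Best responses can be taken to be pure.

### 3.4 Equilibrium

A joint policy is an $\varepsilon$-CCE if every gap is at most $\varepsilon$. It is an $\varepsilon$-NE if it is also a product policy. It is an $\varepsilon$-CE if no agent gains more than $\varepsilon$ by remapping its recommended actions. Every $\varepsilon$-NE is an $\varepsilon$-CE, and every $\varepsilon$-CE is an $\varepsilon$-CCE. A policy is *$T$-sparse* if each agent uses at most $T$ actions at each step and state.

Fei and Xu (2024) divide $\mathrm{Gap}_m$ by

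$$\Phi_H(\beta_m)=\frac{e^{|\beta_m|H}-1}{|\beta_m|H}\ge1 .$$

Our requirement is stronger. Theirs places no constraint on agent $m$ once $\Phi_H(\beta_m)\ge H/\varepsilon$.

## 4 Sparsity and Risk Opposition

### 4.1 Uniform Sampling and Its Pitfalls

The classical argument draws $T$ actions per agent from an exact equilibrium and plays them with equal weights. Under entropic risk, this can require exponentially many draws even in a $2\times2$ game.

Let $\beta_1=\beta_2=-b$, and let the losses $1-r_m$ of the row and column agents be

$$\begin{pmatrix}1&0\\0&1/2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Suppose a $\frac14$-NE has all its probabilities in $\frac1T\mathbb Z$, with $T<e^{b/8}$. If both columns are used, the row agent cannot use row 1, since its gap would be at least $\frac12-\frac{2\log T}b>\frac14$. So some agent plays a pure action. The other must then play only its zero-loss reply, and the first must in turn be playing its own zero-loss reply. No cell has zero loss for both agents, which is a contradiction.

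Thus a bound free of $\beta_*$ must use very unequal weights.

### 4.2 Risk Opposition

Let $\beta_-=\max\{0,-\beta_1,\dots,-\beta_M\}$ be the largest risk aversion.

**Definition.** For $C\ge1$, the *risk opposition* of $\beta$ at ratio $C$ is

$$\chi_C(\beta)=\max\big(\{0\}\cup\{\beta_m:\ 0<\beta_m\le C\beta_-\}\big).$$

It is the parameter of the most risk-seeking agent who is matched, up to a factor $C$, by some risk-averse agent. It is nondecreasing in $C$. When it is large, no choice of weights gives small supports.

**Theorem 1.** *Let $C\ge1$ and $\varepsilon\le1/(4C)$. For every $\beta$, $H$ and $n$, there is a game in which every $T$-sparse $\varepsilon$-CCE satisfies*

$$T\ge\min\Big\{n,\ \tfrac12e^{\chi_C(\beta)/(2C)}\Big\}.$$

The proof is in Appendix A.

## 5 Algorithm

A *template of size $T$* gives each agent a probability vector $w^m$ on at most $T$ slots. A *filling* puts an action $a_{m,t}$ in each slot, with repetitions allowed. Agent $m$ then plays $a_{m,t}$ with probability $w^m_t$, independently of the other agents.

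A template is *$\varepsilon$-universal* for $(\beta,n)$ if every one-step game with these parameters has a filling that is an $\varepsilon$-NE. Its weights do not depend on the rewards.

Appendix B constructs small universal templates explicitly. For risk-averse agents, the weights are constant on an initial block of slots and then decay as $t^{-\rho}$. The exponent $\rho$ increases from block to block, following the scales of risk aversion in the population.

**Algorithm 1: Sparse Value Iteration**

1. Build an $\varepsilon/(2H^2)$-universal template for $(H\beta,n)$, and set $V_{H+1,m}=0$.
2. For $h=H,\dots,1$ and each state $s$:
   - Set $Q_{h,m}(s,a)=r_{h,m}(s,a)+\mathcal E_{\beta_m}[V_{h+1,m}(s')]$, where $s'\sim P_h(\cdot\mid s,a)$.
   - **Stage solver.** Try every filling. Let $\pi_h(\cdot\mid s)$ be one that minimizes the largest gap in the one-step game with rewards $Q_{h,m}(s,\cdot)$ and risk profile $\beta$.
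   - Set $V_{h,m}(s)=\mathcal E_{\beta_m}[Q_{h,m}(s,a)]$, where $a\sim\pi_h(\cdot\mid s)$.
3. Return $\pi$.

## 6 Main Results

**Theorem 2.** *For all $M$, $H$ and $\varepsilon\in(0,\frac12]$, there is $C=(MH/\varepsilon)^{O(M)}$ with the following property. For every $\beta\in\mathbb R^M$ and every game, Algorithm 1 returns a $T$-sparse $\varepsilon$-NE, where*

$$T\le\big(e^{\chi_C(\beta)}\log n\big)^{C}.$$

*The running time is $n^{O(MT)}$ times a polynomial in the input length. In particular, if all $\beta_m\le0$ or all $\beta_m\ge0$, then $T\le(\log n)^C$.*

The proof is in Appendix B. Combining it with Theorem 1 gives an exact criterion.

**Corollary 3.** *Fix $M$ and $H$, and let $\beta^{(n)}$ be any sequence of risk profiles. The following are equivalent.*

1. *For each fixed $\varepsilon>0$, all games with profile $\beta^{(n)}$ and at most $n$ actions per agent have a $(\log n)^{O(1)}$-sparse $\varepsilon$-NE.*
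2. *The same holds for $\varepsilon$-CE.*
3. *The same holds for $\varepsilon$-CCE.*
4. *For each fixed $C\ge1$, $\chi_C(\beta^{(n)})=O(\log\log n)$.*

*Proof.* The implications $1\Rightarrow2\Rightarrow3$ are immediate. Theorem 1 with $\varepsilon=1/(4C)$ gives $3\Rightarrow4$, and Theorem 2 gives $4\Rightarrow1$. ∎

Large supports do not by themselves make a problem hard. To obtain hardness we reduce from $\delta$-Pure-Circuit, which is defined in Appendix C. Deligkas et al. (2026, Theorem 2.2) show that the PCP-for-PPAD conjecture holds if and only if this problem is PPAD-hard for some constant $\delta>0$. A proof of the conjecture has been announced by OpenAI (2026). Our reduction does not depend on that proof.

**Theorem 4.** *For every $\delta\in(0,1)$ there is $\varepsilon_0>0$ such that $\delta$-Pure-Circuit reduces in polynomial time to finding an $\varepsilon_0$-NE of a four-agent one-step game with*

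$$\beta=(-b,-b,-b,+b),\qquad b=\Theta(\log n).$$

*Under PCP-for-PPAD, this problem is therefore PPAD-hard for some constant $\varepsilon_0$.*

The proof is in Appendix C. It also shows that error $\varepsilon_0(H-1)$ is hard for the fixed profile $(-1,-1,-1,1)$ and horizon $H=O(\log n)$.

Finally, our stage solver can replace the exact Nash oracle in the self-play algorithm MARS-VI of Fei and Xu (2024).

**Corollary 5.** *Let all $\beta_m\ne0$. Run MARS-VI for $K$ episodes with the stage solver of Algorithm 1. With high probability, its policies satisfy*

$$\sum_{k=1}^K\max_m\frac{(\mathrm{Gap}_m(\pi^k)-\varepsilon)_+}{\Phi_H(\beta_m)}=\widetilde O\big(\sqrt{KH^4S^2A}\big).$$

The proof is in Appendix D. The approximation costs every agent the same $\varepsilon$. For fixed $M$, $H$ and $\varepsilon$, each solver call takes quasi-polynomial time when there is no opposition.

**Comparison with the lower bounds.** Theorems 1 and 2 show that the exponential dependence on opposition is necessary and that no other dependence on $\beta$ is needed. The criterion is asymmetric. The profile $(b,-b^2)$ can force supports of size $\min\{n,e^{\Omega(b)}\}$, whereas $(b^2,-b)$ always admits polylogarithmic supports.

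Quasi-polynomial time cannot be improved to polynomial time even at $\beta=0$, under the exponential time hypothesis for PPAD (Rubinstein, 2016).

**Comparison with existing results.** When all agents have $\beta_m=-\log n$, uniform sampling gives an exponential-time bound, while Theorem 2 gives a quasi-polynomial one.

The results can also be read in terms of relative approximation. Take a fixed number of players with payoffs in $[1,Z]$, for arbitrary $Z$. An equilibrium within a factor $Z^\varepsilon$ can be found in quasi-polynomial time if all players maximize or all players minimize. Under PCP-for-PPAD, it is PPAD-hard to find for small constant $\varepsilon$ if both kinds of player are allowed.

**Technical highlights.** We do not sample from an equilibrium of the given game. We sample from an equilibrium of a game with milder risk aversion $\gamma=|\beta|/\rho$, and give the $t$-th sample weight $t^{-\rho}$. An agent with the original risk aversion then perceives roughly $\max_t g(a_t)/t$, where $g$ is its exponential loss in the milder game.

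This maximum is unlikely to be much larger than $\mathbb Eg$, and it is *exponentially* unlikely to be much smaller. A risk-averse agent needs the first bound only once, for its own loss. It needs the second for each of its $n$ deviations. The resulting error is of order $(\log\gamma+\log\log n)/\gamma$, regardless of $\beta$. A risk-seeking agent would need the two tails the other way round, and is handled by a separate argument.

## 7 Conclusion

At fixed accuracy, horizon and number of agents, the worst-case support size of equilibria under entropic risk is governed by risk opposition. Without opposition, Nash equilibria can be approximated in quasi-polynomial time. With it, four agents suffice for PPAD-hardness under PCP-for-PPAD.

Two questions remain open. First, our exponent $C$ grows with $H/\varepsilon$, so Theorem 2 improves on uniform sampling for large risk parameters but not for fixed parameters and long horizons. We do not know whether this growth is necessary. Second, two-agent games can be solved in quasi-polynomial time for every risk profile (Appendix C.4), but we do not know the complexity of three agents with opposed preferences.

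## References

- N. Alon, U. Feige, A. Wigderson and D. Zuckerman (1995). Derandomized graph products. *Computational Complexity*.
- I. Althöfer (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*
- Y. Babichenko, C. Papadimitriou and A. Rubinstein (2016). Can almost everybody be almost happy? *ITCS*.
- C. Baier, K. Chatterjee, T. Meggendorfer and J. Piribauer (2023). Entropic risk for turn-based stochastic games. arXiv:2307.06611.
- L. Brice, T. Henzinger and K. S. Thejaswini (2025). Finding equilibria: simpler for pessimists, simplest for optimists. arXiv:2502.05316.
- C. Daskalakis (2013). On the complexity of approximating a Nash equilibrium. *ACM Trans. Algorithms*.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos (2024). Pure-Circuit: tight inapproximability for PPAD. *J. ACM*.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos (2026). Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276.
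- B. Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*.
- A. Essakine and C. Vernade (2026). Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717.
- T. Feder, H. Nazerzadeh and A. Saberi (2007). Approximating Nash equilibria using small-support strategies. *EC*.
- Y. Fei and R. Xu (2024). Taming equilibrium bias in risk-sensitive multi-agent reinforcement learning. arXiv preprint.
- Y. Fei, Z. Yang, Y. Chen and Z. Wang (2021). Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*.
- Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie (2020). Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. *NeurIPS*.
- S. Hémon, M. de Rougemont and M. Santha (2008). Approximate Nash equilibria for multi-player games. *SAGT*.
- S. Hoory, N. Linial and A. Wigderson (2006). Expander graphs and their applications. *Bull. AMS*.
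- R. LePage, M. Woodroofe and J. Zinn (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.*
- R. Lipton, E. Markakis and A. Mehta (2003). Playing large games using simple strategies. *EC*.
- E. Mazumdar, K. Panaganti and L. Shi (2024). Tractable equilibrium computation in Markov games through risk aversion. arXiv:2406.14156.
- OpenAI (2026). The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math.
- A. Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- A. Rubinstein (2018). Inapproximability of Nash equilibrium. *SIAM J. Comput.*

## Appendix A. Proof of Theorem 1

We may assume $b=\chi_C(\beta)>0$. Relabel the agents so that $\beta_1=b$ and $\beta_2=-b'$ with $b'\ge b/C$. At the first step, each of these two agents picks one of $n$ locations. Agent 1 earns 1 if the locations agree, and agent 2 earns 1 if they differ. All other rewards are zero.

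Consider a $T$-sparse $\varepsilon$-CCE with $T<n$, and let $q$ be the probability of agreement. Agent 2 can earn 1 with certainty at a location that agent 1 never uses. Hence $1+(e^{b'}-1)q\le e^{\varepsilon b'}$, which gives $q\le e^{-(1-\varepsilon)b'}$.

Agent 1 can deviate to agent 2's most likely location, which has probability at least $1/T$. Hence $e^b/T\le e^{\varepsilon b}(1+e^bq)$. Therefore

$$\frac1T\le e^{-(1-\varepsilon)b}+e^{\varepsilon b-(1-\varepsilon)b'}\le2e^{-b/(2C)}.\qquad∎$$

## Appendix B. Proof of Theorem 2

Sections B.1–B.3 concern one-step games.

### B.1 Some Useful Lemmas

Let $u_\beta(r)=(e^{\beta r}-1)/(e^\beta-1)$, with $u_0(r)=r$. This is an increasing bijection of $[0,1]$, and $\mathcal E_\beta[X]=u_\beta^{-1}(\mathbb E\,u_\beta(X))$. In particular, exact equilibria exist by Nash's theorem.

**Lemma 6.** *If $|\beta_m|\le\Gamma$, then $u_{\beta_m}^{-1}$ is $e^\Gamma$-Lipschitz. Consequently $|v_m(x)-v_m(x')|\le e^\Gamma\,\mathrm{TV}(x,x')$.*

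*Proof.* The derivative of $u_{\beta_m}$ has average 1 on $[0,1]$ and varies by a factor of at most $e^\Gamma$. It is therefore at least $e^{-\Gamma}$. ∎

**Lemma 7.** *Let $x=x_1\otimes\dots\otimes x_d$, and let $g$ take values in $[1,G]$. Draw $a_{i,t}\sim x_i$ independently for $i\in[d]$ and $t\in[T]$. For $\mathbf t\in[T]^d$, write $a_{\mathbf t}=(a_{1,t_1},\dots,a_{d,t_d})$. Then*

$$\mathbb E\sum_{\mathbf t}\frac{g(a_{\mathbf t})}{t_1\cdots t_d}\le(1+\log T)^d\,\mathbb E_xg.\tag{1}$$

*If $\Lambda\ge1$ and $T\ge\Lambda G$, then also*

$$\Pr\Big[\max_{\mathbf t}\frac{g(a_{\mathbf t})}{t_1\cdots t_d}<\Lambda^{-d}\,\mathbb E_xg\Big]\le d\,e^{1-\Lambda}.\tag{2}$$

*Proof.* Each $a_{\mathbf t}$ has law $x$, which gives (1).

For (2) with $d=1$, put $\theta=\mathbb E_xg/\Lambda$, so that $g/\theta\le T$. By independence,

$$\Pr[\,g(a_{1,t})<t\theta\text{ for all }t\,]\le\exp\Big(-\sum_{t\le T}\Pr_x[g\ge t\theta]\Big)=\exp\big(-\mathbb E_x\lfloor g/\theta\rfloor\big)\le e^{1-\Lambda}.$$

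For $d>1$, apply this to $g_1(a_1)=\mathbb E_x[g\mid a_1]$. Except with probability $e^{1-\Lambda}$, there is a first index $t_1$ with $g_1(a_{1,t_1})\ge t_1\mathbb E_xg/\Lambda$. Condition on the first sequence and apply induction to $g(a_{1,t_1},\cdot)$. ∎

### B.2 Arbitrary Risk Aversion

**Proposition 8.** *Suppose $b\ge0$ and $\beta_m\le b$ for all $m$. There is an explicit $\varepsilon$-universal template of size at most $(e^b\log n)^{C_1}$, where $C_1=(M/\varepsilon)^{O(M)}$.*

*Proof.* **The template.** Let $D=\lceil25M/\varepsilon\rceil$. Fix an integer $\Gamma_0\ge\max\{1,b\}$ such that

$$\Lambda:=e^{\Gamma_0}\ge\max\{1+5D^M\Gamma_0,\ D^2\log(Dn)\}.\tag{3}$$

We can take $\Gamma_0\le b+\log\log n+O(M\log D)$. Put $\Gamma_j=D^j\Gamma_0$ and $T_j=64^{\Gamma_j}$, so that $e^{4\Gamma_j}\le T_j\le e^{5\Gamma_j}$.

Number the risk-averse agents $1,\dots,J$ so that $b_j=-\beta_j$ is nondecreasing. Define

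$$\rho_0=1,\qquad\rho_j=\max\{\rho_{j-1},\,b_j/\Gamma_j\},\qquad\gamma_j=b_j/\rho_j\le\Gamma_j .$$

Let $p$ be the last index with $\rho_p=1$. Call agents $p+1,\dots,J$ *strong* and all other agents *mild*. Every mild agent has $|\beta_m|\le\Gamma_p$.

All agents use $T=T_J$ slots, with weights $\omega_t/W$, where $W=\sum_t\omega_t$ and

$$\omega_t=\begin{cases}1,&t\le T_p,\\ t^{-\rho_j},&T_{j-1}<t\le T_j,\quad j>p.\end{cases}$$

We have $\log T\le5D^M\Gamma_0$, which gives the claimed size. By (3),

$$1+\log T\le\Lambda,\qquad T_p\le W\le T_p+\Lambda.\tag{4}$$

**A random filling.** Form an auxiliary game by giving each strong agent $j$ the parameter $-\gamma_j$ and changing nothing else. Let $x$ be an exact NE of this game. Fill agent $m$'s slots with independent samples from $x_m$, and call the resulting profile $\hat x$. We show that $\hat x$ is an $\varepsilon$-NE of the original game with positive probability.

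**Mild agents.** Let $\bar x$ play uniformly on the first $T_p$ slots, and put $\tau=\varepsilon e^{-\Gamma_p}/4$. For a mild agent $m$, consider the expectation of $u_{\beta_m}(r_m)$ under $\bar x$ and under each pure deviation from $\bar x$. Each is an unbiased estimate of its counterpart for $x$. Each depends on at most $MT_p$ independent samples, with bounded differences $1/T_p$.

By McDiarmid's inequality and (3), all these estimates have error at most $\tau$, except with probability

$$2M(n+1)\exp\Big(-\frac{\varepsilon^2e^{2\Gamma_p}}{8M}\Big)\le\frac14.$$

By (4), replacing $\bar x$ with $\hat x$ changes each of these distributions by at most $M\Lambda/T_p\le\tau$ in total variation. By Lemma 6, each corresponding value is within $\varepsilon/2$ of its counterpart for $x$. So every mild agent has gap at most $\varepsilon$.

**Strong agents.** Fix a strong agent $j$, and write $\rho=\rho_j>1$ and $\gamma=\gamma_j$. Let $i\le j$ be the first index with $\rho_i=\rho$. Then $i>p$ and $\rho=b_i/\Gamma_i$, so

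$$\gamma\ge\Gamma_i=D\Gamma_{i-1}.$$

Put $q=T_{i-1}$. Since the exponents are nondecreasing,

$$\omega_t^{1/\rho}\le q/t\quad(t\le T),\qquad\qquad\omega_t^{1/\rho}\ge1/t\quad(t\le T_j).\tag{5}$$

Let $g=e^{\gamma(1-r_j)}\in[1,e^{\Gamma_j}]$ and $\lambda=\mathbb E_xg$. Because $x$ is an auxiliary equilibrium, $\mathbb E_{(a,x_{-j})}g\ge\lambda$ for every action $a$. In the original game, every profile $y$ satisfies

$$e^{\gamma(1-v_j(y))}=(\mathbb E_y\,g^\rho)^{1/\rho}.\tag{6}$$

Subadditivity of $z\mapsto z^{1/\rho}$, together with $W\ge1$ and (5), gives

$$(\mathbb E_{\hat x}\,g^\rho)^{1/\rho}\le q^M\sum_{\mathbf t\in[T]^M}\frac{g(a_{\mathbf t})}{t_1\cdots t_M}.$$

By (1), (4) and Markov's inequality, except with probability $1/(4M)$ this is at most

$$4M(q\Lambda)^M\lambda\le q^{3M}\lambda.$$

For a deviation to $a$, keep only one term of the expectation. Apply (5), and then (2) with $T_j\ge\Lambda e^{\Gamma_j}$. Except with probability $Me^{1-\Lambda}$,

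$$(\mathbb E_{(a,\hat x_{-j})}\,g^\rho)^{1/\rho}\ge W^{-(M-1)}\max_{\mathbf t\in[T_j]^{M-1}}\frac{g(a,a_{\mathbf t})}{\prod_{m\ne j}t_m}\ge(W\Lambda)^{-(M-1)}\lambda\ge q^{-2M}\lambda.$$

The last step uses $W\le2q$ and $\Lambda\le q/2$. By (6), agent $j$'s gap is then at most

$$\frac{5M\log q}{\gamma}\le\frac{25M\,\Gamma_{i-1}}{D\,\Gamma_{i-1}}\le\varepsilon.$$

The total failure probability is at most $\frac14+\frac14+M^2ne^{1-\Lambda}\le\frac34$. ∎

### B.3 Unopposed Risk Seeking

**Proposition 9.** *There is $C=(M/\varepsilon)^{O(M)}$ such that every $\beta$ has an explicit $\varepsilon$-universal template of size at most $(e^{\chi_C(\beta)}\log n)^C$.*

*Proof.* Let

$$E=\big\lceil M\big(1+\log(4M^2/\varepsilon)\big)/\varepsilon\big\rceil,\qquad\Theta_j=E^j\max\{1,\beta_-\}.$$

One of the $M+1$ intervals $(\Theta_j,\Theta_{j+1}]$, $0\le j\le M$, contains no risk parameter. Let $\Theta$ be its left endpoint. Number the agents with $\beta_m>E\Theta$ as $1,\dots,d$. With $C_2=E^M$, every remaining agent satisfies

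$$|\beta_m|\le\Theta,\qquad\beta_m\le\max\{\chi_{C_2}(\beta),C_2\}.\tag{7}$$

If $d=0$, Proposition 8 applies directly.

Otherwise, process $i=1,\dots,d$ in order. Given $x_1,\dots,x_{i-1}$, choose pure actions $a^{(i)}_i,\dots,a^{(i)}_M$ that maximize

$$v_i(x_1,\dots,x_{i-1},a_i,\dots,a_M),$$

and call the maximum $v_i^*$. Let $x_i$ be uniform on the list $a_i^{(1)},\dots,a_i^{(i)}$. This extends the use of a largest payoff entry in the two-player factor-two approximation.

With $x_1,\dots,x_d$ fixed, the tower property shows that the remaining agents face a one-step game with rewards $v_m(x_1,\dots,x_d,\cdot)\in[0,1]$. Let $y$ be an $\varepsilon/2$-NE of this game, given by Proposition 8 and (7). Put $\kappa=\varepsilon e^{-\Theta}/(4M)$, and for $m>d$ set

$$x_m=(1-\kappa)\,y_m+\kappa\,\mathrm{Unif}\big(a_m^{(1)},\dots,a_m^{(d)}\big).$$

For $m>d$, Lemma 6 shows that this mixing changes the value of the profile, and of each deviation, by at most $e^\Theta M\kappa=\varepsilon/4$. These agents therefore have gap at most $\varepsilon$.

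For $i\le d$, no deviation is worth more than $v_i^*$. Agents $i,\dots,M$ play $a^{(i)}$ with probability at least $(\kappa/M)^M$, independently of the earlier agents. Since $\beta_i>E\Theta$ and $\Theta\ge1$,

$$v_i(x)\ge v_i^*-\frac{M\log(M/\kappa)}{\beta_i}\ge v_i^*-\frac{M\big(\Theta+\log(4M^2/\varepsilon)\big)}{E\Theta}\ge v_i^*-\varepsilon.$$

No weight depends on the rewards, and we added at most $M$ slots per agent. The size bound follows from Proposition 8, (7), and the monotonicity of $\chi_C$ in $C$. ∎

### B.4 Putting It All Together

In Algorithm 1 we have $V_{h,m}=V^\pi_{h,m}$ and $Q_{h,m}\in[0,H]$. Also

$$\mathcal E_{H\beta_m}[Q/H]=\mathcal E_{\beta_m}[Q]/H,\qquad\chi_C(H\beta)=H\chi_C(\beta).$$

Proposition 9 therefore gives a template of the size stated in Theorem 2, and every stage gap is at most $\varepsilon/(2H)$.

Stage gaps of $\varepsilon/H$ suffice. Suppose $V^{*,\pi_{-m}}_{h+1,m}\le V^\pi_{h+1,m}+c$ at every state. Monotonicity, translation by constants and the Bellman equation give $V^{*,\pi_{-m}}_{h,m}\le V^\pi_{h,m}+c+\varepsilon/H$. Backward induction yields $\mathrm{Gap}_m(\pi)\le\varepsilon$.

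The spare factor of two absorbs rounding:

- Changing rewards by $\tau$ changes values by at most $\tau$.
- Changing logits by $\tau$ multiplies joint probabilities by factors in $[e^{-2M\tau},e^{2M\tau}]$. This changes values by $O(M\tau)$, directly if $|\beta_m|\ge1$ and by Lemma 6 otherwise.
- After its largest term is factored out, each log-sum-exp can be evaluated to the required accuracy in time polynomial in its number of terms and the bit length.

Each of the $SH$ stages examines at most $n^{MT}$ fillings, which gives the running time. ∎

## Appendix C. Proof of Theorem 4

A Pure-Circuit instance (Deligkas et al., 2024) consists of nodes and gates, and each node is the output of exactly one gate. An assignment gives each node a value in $\{0,1,\bot\}$. There are two gate types.

- **NOR** has two inputs. Its output must be 0 if some input is 1, and must be 1 if both inputs are 0.
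- **PURIFY** has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

The problem $\delta$-Pure-Circuit asks for an assignment violating at most a $\delta$ fraction of the gates. Exchanging 0 and 1 gives the NAND version used by Deligkas et al. (2026).

Fix an instance with $N_0$ gates. We may assume that $N_0$ is larger than any given constant.

### C.1 A Threshold Network

We build a network in which each node $v$ has a set $\mathrm{In}(v)$ of at most two inputs and a threshold $\theta_v$.

- The output of a NOR gate keeps its two inputs and gets threshold 104.
- A PURIFY gate becomes two chains of four nodes. The first node of each chain reads the gate's input, each later node reads its predecessor, and the last nodes are the gate's outputs. The thresholds are $(49,87,104,104)$ and $(197,87,104,104)$.

Add at least one isolated node so that the node set $\mathcal V$ has square size $N\le16N_0$.

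Suppose each node has three *levels* $\xi_i(v)\in[0,100]$, for $i\in[3]$. For a node with inputs, put

$$\sigma_i(v)=\min_{u\in\mathrm{In}(v)}\ \sum_{j\in[3]\setminus\{i\}}\xi_j(u).$$

Call $v$ *sound* if the following hold for every $i$:

- **(a)** $\xi_i(v)\ge\min\{99,\ \theta_v-\sigma_i(v)-3\}$.
- **(b)** If $\sigma_i(v)\ge\theta_v+1$, then $\xi_i(v)\le1$.

A node is *on* if all its levels are at most 1, and *$z$-off* if all are at least $z$. Decode on as 1, 99-off as 0, and anything else as $\bot$.

**Lemma 10.** *A gate is satisfied if its output and chain nodes are sound.*

*Proof.* For a sound node $v$, an input that is on makes $v$ $\min\{99,\theta_v-5\}$-off. If all its inputs are $z$-off and $2z\ge\theta_v+1$, then $v$ is on. This settles NOR.

Along either chain, these two rules give

$$\text{on}\to82\text{-off}\to\text{on}\to99\text{-off},\qquad44\text{-off}\to\text{on}\to99\text{-off}\to\text{on}.$$

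If the PURIFY input is on, both first nodes are 44-off, so both outputs are 1. If it is 99-off, both first nodes are on, so both outputs are 0.

For an arbitrary input, the two first nodes share the same three numbers $\sigma_i$, and these differ by at most 100. If all three are at least 50, the node with threshold 49 is on. Otherwise all three are below 150, and the node with threshold 197 is 44-off. In either case one output lies in $\{0,1\}$. ∎

### C.2 The Game

**Walks.** Fix a square integer $R\ge144/\delta$. The set of *cells* is $U=\mathcal V\times\{0,\dots,R-1\}$.

The Margulis–Gabber–Galil graph on any square number of vertices is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Hoory et al., 2006, Section 8). A suitable even power is a multigraph on $U$ of constant degree $\Delta$, whose walk matrix $X$ satisfies

$$\mathbf J\preceq X\preceq\mathbf J+I/R .$$

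Here $\mathbf J$ is the projection onto constant vectors. Set

$$\ell=\lceil\log(4NR)\rceil,\qquad\alpha=e^\ell,\qquad L=3R\ell.$$

For large $N_0$ we have $8\le L\le\alpha$. Let $\mathcal W$ be the set of walks with $L$ vertices, counted with edge multiplicities. Its size $F=NR\Delta^{L-1}$ is polynomial in $N$. For every $Y\subseteq U$ of density $p$,

$$p^L\le\frac{|\{B\in\mathcal W:B\subseteq Y\}|}{F}\le(p+1/R)^L.\tag{8}$$

To see this for $p>0$, let $\Pi$ be the coordinate projection onto $Y$, and let $f$ be the unit vector proportional to its indicator. The middle term equals $p\langle f,(\Pi X\Pi)^{L-1}f\rangle$. The matrix $\Pi X\Pi$ is positive semidefinite with norm at most $p+1/R$, which gives the upper bound. The lower bound follows from $\langle f,Xf\rangle\ge p$ and Jensen's inequality.

Choose an integer $c\ge8R$, depending only on $R$, such that $G=\alpha^c\ge2\alpha^3F$.

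**Actions.** Agents 1, 2 and 3 are *hiders*, and hider $i$ chooses $B_i\in\mathcal W$. Agent 4 is the *seeker*, and chooses $(B_1',B_2',B_3')\in\mathcal W^3$.

**Gains and costs.** The seeker's gain is $G^3$ if $B_i'=B_i$ for all three hiders, and 1 otherwise.

Let $\phi_u(B)=1$ if $B$ visits a cell of node $u$, and $\phi_u(B)=G^{-100}$ otherwise. Hider $i$'s *penalty* at the cell $(v,\tau)$ is

$$\psi_i(v,\tau)=\alpha^{4\tau}G^{\theta_v}\max_{u\in\mathrm{In}(v)}\ \prod_{j\in[3]\setminus\{i\}}\phi_u(B_j),$$

and is zero at isolated nodes. Its cost is

$$\mathrm{cost}_i=\max\Big\{1,\ \ G\cdot\mathbf 1[B_i=B'_i],\ \ \max_{(v,\tau)\in B_i}\psi_i(v,\tau)\Big\}.$$

**Rewards.** Gains and costs lie in $[1,G^{198}]$ and have integer logarithms. Put $b=200\log G$, take $\beta=(-b,-b,-b,b)$, and set

$$r_i=1-\frac{\log\mathrm{cost}_i}{b}\quad(i\le3),\qquad r_4=\frac{\log\mathrm{gain}}b,\qquad\varepsilon_0=\frac\ell b=\frac1{200c}.$$

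This is a game of polynomial size with rational rewards in $[0,1]$. It has $n=F^3$ and $b=\Theta(\log n)$. In an $\varepsilon_0$-NE, no agent can improve its expected gain or cost by a factor greater than $\alpha$.

### C.3 Decoding an Equilibrium

Fix an $\varepsilon_0$-NE, and define

$$\xi_i(u)=-\log_G\mathbb E\,\phi_u(B_i)\in[0,100].$$

Write $\bar\psi_i=\mathbb E\psi_i$. Then $\bar\psi_i(v,\tau)=\alpha^{4\tau}\bar\psi_i(v,0)$. Since the hiders are independent, every node with inputs satisfies

$$G^{\theta_v-\sigma_i(v)}\le\bar\psi_i(v,0)\le2G^{\theta_v-\sigma_i(v)}.\tag{9}$$

**Step 1: bounds on a hider's cost.** Let $\mu_i\ge1/F$ be the largest probability that hider $i$ gives to a walk. Let $q$ be the probability that the seeker guesses all three walks. The seeker can deviate to the three most likely walks, so

$$1+G^3q\ge G^3\mu_1\mu_2\mu_3/\alpha .$$

The right side is at least 2, and hence $q\ge\mu_1\mu_2\mu_3/(2\alpha)$. On the other hand, $q\le\Pr[B_i=B_i']\prod_{j\ne i}\mu_j$. Therefore $\Pr[B_i=B_i']\ge\mu_i/(2\alpha)$.

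Fix a hider $i$, and let $\lambda$ be its expected cost. By (8), some walk stays within the cells of an isolated node, and that walk costs at most $G$. Thus

$$\alpha^2\le\frac{G\mu_i}{2\alpha}\le\lambda\le\alpha G.\tag{10}$$

**Step 2: penalized nodes are rarely visited.** The penalty $\psi_i(v,0)$ is independent of $B_i$. By (9) and (10),

$$\Pr[B_i\text{ visits }v]\le\alpha G^{1-\theta_v+\sigma_i(v)}.$$

Since $\log_G(2\alpha)\le0.1$, every node with inputs satisfies

$$\xi_i(v)\ge\min\{100,\ \theta_v-\sigma_i(v)-1\}-0.1.\tag{11}$$

**Step 3: almost all unpenalized nodes are visited.** Define two sets of cells,

$$U_-=\{\bar\psi_i\le\lambda/\alpha^3\},\qquad U_+=\{\bar\psi_i\le4\lambda\},$$

with densities $0<p_-\le p_+$. Successive cells of a node have penalties in ratio $\alpha^4>4\alpha^3$. So each node has at most one cell in $U_+\setminus U_-$, and $p_+-p_-\le1/R$.

The hider can deviate to a uniformly random walk inside $U_-$. By (8),

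$$\frac\lambda\alpha\le1+\frac{G}{Fp_-^L}+\frac{L\lambda}{\alpha^3}.$$

The first and last terms on the right sum to at most $2\lambda/\alpha^2\le\lambda/(2\alpha)$. Combining this with (10) gives

$$\mu_i\le\frac{4\alpha^2}{Fp_-^L}.\tag{12}$$

Let $Y$ be the set of cells that $B_i$ visits with probability at least $1/\alpha$. The walk leaves $Y$ with probability at most $NR/\alpha\le\frac14$. Every walk that leaves $U_+$ has expected cost above $4\lambda$, so $B_i$ leaves $U_+$ with probability at most $\frac14$.

Let $p$ be the density of $Y\cap U_+$. By (8) and (12),

$$\frac12\le\Pr[B_i\subseteq Y\cap U_+]\le4\alpha^2\Big(\frac{p+1/R}{p_-}\Big)^L.$$

Since $(8\alpha^2)^{-1/L}\ge e^{-1/R}\ge1-1/R$, we obtain $p\ge p_--2/R\ge p_+-3/R$. Hence $|U_+\setminus Y|\le3N$.

If $\sigma_i(v)\ge\theta_v+\frac12$, then (9) and $G\ge\alpha^{8R}$ put all $R$ cells of $v$ in $U_+$. If any of them lies in $Y$, then $\xi_i(v)\le\log_G\alpha\le0.1$. So all but at most $3N/R$ nodes with inputs satisfy

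$$\sigma_i(v)\ge\theta_v+\tfrac12\quad\Longrightarrow\quad\xi_i(v)\le0.1.\tag{13}$$

**Step 4: the assignment.** Compute all levels to within $0.1$, keeping them in $[0,100]$. This takes polynomial time. For the computed levels, (11) implies (a) and (13) implies (b).

Over the three hiders, at most $9N/R\le\delta N_0$ nodes are unsound. Each is an output or chain node of exactly one gate. By Lemma 10, the decoded assignment violates at most $\delta N_0$ gates. ∎

### C.4 Two Remarks

**Fixed risk parameters.** The game above has at most $(b+1)^4$ distinct reward vectors. Let the first step pay nothing and move to a state that records $r(a)$. Let that state pay $r(a)$ for each of $b$ further steps. Under the profile $(-1,-1,-1,1)$, all values are $b$ times the original ones. Hence error $\varepsilon_0(H-1)$ is hard with $H=b+1$.

**Two agents.** At fixed accuracy and horizon, two-agent games can be solved in quasi-polynomial time for every $\beta$. By Section B.4 it suffices to treat one-step games. Theorem 2 covers all cases except $\beta_1>2/\varepsilon$ and $\beta_2<-2/\varepsilon$, up to relabeling. In that case choose $(x^*,y^*)$ as follows.

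- If $|\beta_2|\le\log(2n)/\varepsilon$, round agent 2's costs $e^{|\beta_2|(1-r_2)}$ up to integers within a factor of two. Let $(x^*,y^*)$ solve the zero-sum game in which agent 1 maximizes these costs.
- Otherwise, let $x^*$ be uniform and let $y^*$ be a pure maximin action of agent 2.

Agent 2 plays $y^*$. Agent 1 mixes $x^*$ equally with an $\varepsilon/2$-best response to $y^*$. Agent 1's gap is at most $\varepsilon/2+(\log2)/\beta_1\le\varepsilon$. Agent 2 can reduce its expected cost by a factor of at most 4 in the first case and $2n$ in the second. So its gap is also at most $\varepsilon$.

## Appendix D. Proof of Corollary 5

We follow the analysis of Fei and Xu (2024) and track the solver's error.

MARS-VI keeps upper and lower estimates $\overline Q^k_{h,m},\underline Q^k_{h,m}\in[0,H-h+1]$. They come from empirical backups of $e^{\beta_mV}$, with bonus

$$c\,\big|e^{\beta_m(H-h+1)}-1\big|\sqrt{S\iota/N_h^k(s,a)} .$$

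Here $N_h^k$ is the visit count and $\iota$ is a logarithmic factor. Unvisited pairs receive the trivial bounds. The policy $\pi^k$ solves the stage games $\overline Q^k$. The values $\overline V^k$ and $\underline V^k$ are obtained by applying $\mathcal E_{\beta_m}$ to $\overline Q^k$ and $\underline Q^k$ under $\pi^k$.

With high probability, every empirical transition has $\ell_1$ error at most $c\sqrt{S\iota/N_h^k}$. On this event,

$$\overline Q^k_{h,m}\ge r_{h,m}+\mathcal E_{\beta_m}\big[\overline V^k_{h+1,m}\big],\qquad\underline Q^k_{h,m}\le r_{h,m}+\mathcal E_{\beta_m}\big[\underline V^k_{h+1,m}\big].$$

Our stage gaps are at most $\varepsilon/H$. Backward induction gives $\underline V^k\le V^{\pi^k}\le\overline V^k$ and

$$V_{h,m}^{*,\pi^k_{-m}}\le\overline V^k_{h,m}+(H-h+1)\varepsilon/H .$$

Hence $(\mathrm{Gap}_m(\pi^k)-\varepsilon)_+\le(\overline V^k_{1,m}-\underline V^k_{1,m})(s_1)$.

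Fix $k$ and $m$. Put $z_h^k=\min\{1,\sqrt{S\iota/N_h^k}\}$ and $D_h=\big|e^{\beta_m\overline V^k_{h,m}}-e^{\beta_m\underline V^k_{h,m}}\big|$. The updates and the same event imply

$$D_h(s)\le\mathbb E_{a\sim\pi_h^k(\cdot\mid s)}\Big[e^{\max\{\beta_m,0\}}(P_hD_{h+1})(s,a)+O(1)\,\big|e^{\beta_m(H-h+1)}-1\big|\,z_h^k(s,a)\Big].$$

Unrolling gives $D_1(s_1)\le O(1)\,|e^{\beta_mH}-1|\ \mathbb E_{\pi^k}\sum_hz_h^k$. By the mean value theorem,

$$\overline V^k_{1,m}-\underline V^k_{1,m}\le\frac{D_1}{|\beta_m|\min\{1,e^{\beta_mH}\}} .$$

Therefore

$$\max_m\frac{(\mathrm{Gap}_m(\pi^k)-\varepsilon)_+}{\Phi_H(\beta_m)}\le O(H)\ \mathbb E_{\pi^k}\sum_{h}z_h^k(s_h,a_h).$$

By the Azuma–Hoeffding inequality, replacing these expectations with their realized values changes the sum over $k$ by $\widetilde O(H\sqrt K)$. Summing over visits to each state-action pair bounds the realized total by $\widetilde O(H\sqrt{S^2AK})$. Multiplying by $O(H)$ proves the corollary. ∎
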